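# Unmodified Adam Converges with Any $\beta_2\ge\beta_1$, to the Solution of a Trimmed Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed $\beta_2$, Adam can miss the stationary points of its objective. ADOPT repairs this by decorrelating each gradient from its normalizer. We determine what the correlation does when it is left in place. First, Adam's mean update equals ADOPT's mean preconditioner times a softly trimmed mean of the gradient. The trimmed fraction of the data is at most $1-\sqrt{\beta_2}$ whatever the noise distribution, with equality for RMSprop with $\epsilon=0$. Second, if $\beta_1\le\beta_2$, the mean update is strictly increasing in the location of the gradient distribution. Under additive noise, unmodified Adam therefore finds stationary points of an explicit linear tilt of the nonconvex objective, whenever the tilted objective is bounded below. The rate is $\mathcal O(1/\sqrt T)$ with no error floor, and the noise may be skewed and have infinite mean. We also identify the objective of AdamW under such noise, and the limit of Adam on finite exponential families. For state-dependent noise, we bound the bias with a dimension-free and asymptotically sharp constant.

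## 1 Introduction

Adam (Kingma and Ba, 2014) is the default optimizer in much of deep learning, and it is almost always run with fixed decay rates. In this form it can fail on very simple problems. Following Reddi et al. (2018), Taniguchi et al. (2024) consider $f(\theta)=\theta$ with the unbiased stochastic gradient

$$g=\begin{cases}K^2&\text{with probability }1/K,\\-K&\text{otherwise.}\end{cases}\tag{1}$$

In their experiments, Adam with $(\beta_1,\beta_2)=(0.9,0.999)$ succeeds for $K=10$ and fails for $K=50$.

One response is to choose $\beta_2$ according to the problem or the horizon (Zhang et al., 2022; Défossez et al., 2022; Wang et al., 2023). Another is to change the algorithm. AdaShift (Zhou et al., 2019) and ADOPT (Taniguchi et al., 2024) remove the correlation between a gradient and the second moment estimate that divides it. ADOPT then converges at the rate $\mathcal O(1/\sqrt T)$ for any $\beta_2$. Neither response says which problem Adam solves when the correlation stays.

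Dereich and Jentzen (2024) approach this question through Adam's mean update, which they call the Adam vector field. Every limit of Adam is a zero of this field (Dereich et al., 2025b). However, the field is an expectation over an infinite gradient history. The monotonicity needed for convergence has been verified in special cases, such as large batches or symmetric data.

In this paper, we describe the field for general noise by comparing it with that of ADOPT. Without momentum and with $\epsilon=0$, the correlation has the effect of discarding exactly a fraction

$$\delta:=1-\sqrt{\beta_2}$$

of the samples, with larger gradients discarded more often. With momentum, we obtain distribution-free bounds on this fraction that nearly coincide at the default decay rates. We then prove that the field is monotone whenever $\beta_1\le\beta_2$. Adam thus replaces the expectation of each gradient coordinate by a uniquely defined trimmed mean.

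These two facts yield exact convergence theorems for unmodified Adam and AdamW. They also show how close to one $\beta_2$ must be, and they account for both outcomes observed on (1). Finally, they reveal a failure more severe than a small bias. Coordinates that are trimmed separately can become mutually inconsistent. For this reason, Adam with default hyperparameters sends the loss of a well-specified, convex, three-parameter likelihood problem to infinity.

## 2 Preliminary

### 2.1 Problem Definition

We minimize $f:\mathbb R^D\to\mathbb R$ under the following assumptions.

**Assumption 2.1.** $f$ is bounded below and $\nabla f$ is $L$-Lipschitz.

**Assumption 2.2.** $g_t=g(\theta_{t-1},\xi_t)$, where the samples $\xi_t$ are i.i.d. and every $g(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 2.3.** The noise $\zeta(\theta,\xi)=g(\theta,\xi)-\nabla f(\theta)$ satisfies $\sup_\theta\mathbb E\|\zeta(\theta,\xi)\|^\nu<\infty$ for some $\nu\in(0,1]$.

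We call the noise *additive* if it does not depend on $\theta$. Examples are (1), mean estimation, and maximum likelihood in exponential families with natural parameters. The coordinates of the noise may be dependent.

As in Taniguchi et al. (2024), we omit bias correction and place $\epsilon$ under the square root. With $m_0=v_0=0$, a deterministic $\theta_0$, and element-wise operations, the algorithm is

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$u_t=\frac{m_t}{\sqrt{v_t+\epsilon^2}},\qquad \theta_t=\theta_{t-1}-\alpha_t(u_t+\lambda\theta_{t-1}),$$

where $0/0=0$. Throughout, $0<\beta_2<1$ and $0\le\beta_1<\sqrt{\beta_2}$. Unless stated otherwise, $\lambda=0$. The case $\lambda>0$ is AdamW (Loshchilov and Hutter, 2019).

**Assumption 2.4.** Either $\epsilon>0$, or the noise is additive and none of its coordinates has an atom of mass $\ge\beta_2$.

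**Definition 2.5.** A vector field $\Psi$ *vanishes along the iterates* if both of the following hold for every fixed $\alpha>0$ with $\lambda\alpha\le1$.

1. With $\alpha_t=\alpha/\sqrt T$, we have $\min_{1\le t\le T}\mathbb E[\|\Psi(\theta_{t-1})\|^{4/3}]^{3/2}=\mathcal O(1/\sqrt T)$.
2. With $\alpha_t=\alpha t^{-\gamma}$ and $1/2<\gamma\le1$, we have $\Psi(\theta_t)\to0$ almost surely.

For $\Psi=\nabla f$, the first property is the guarantee proved for ADOPT. Hidden constants may depend on the problem and the hyperparameters, but not on $T$.

### 2.2 Review of the Mean Updates of Adam and ADOPT

Freeze $\theta$ and consider one coordinate. Its past gradients are then i.i.d. copies $X_0,X_1,\dots$ of a real random variable $X$, indexed by age. Put $a_k=(1-\beta_1)\beta_1^k$, $w_k=(1-\beta_2)\beta_2^k$, and

$$M=\sum_{k\ge0}a_kX_k,\qquad N=\sum_{k\ge0}w_kX_k,\qquad V=\epsilon^2+\sum_{k\ge0}w_kX_k^2,\qquad S=\sqrt{V-N^2}.$$

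Shifting $X$ by a constant does not change $S$. The Cauchy–Schwarz inequality gives $|M|\le U\sqrt V$, where $U^2=\sum_ka_k^2/w_k<\infty$.

We call $X$ *admissible* if it has a finite moment of some positive order and, in the case $\epsilon=0$, no atom of mass $\ge\beta_2$. The series above then converge almost surely, and $\mathbb E[1/S]<\infty$ by Lemma D.1. Define

$$h(X)=\mathbb E[MV^{-1/2}],\qquad A(X)=\mathbb E[V^{-1/2}].$$

The Adam vector field $\mathbf h(\theta)$ has coordinates $h_i(\theta)=h(g_i(\theta,\xi))$. We call its zeros *equilibria*.

ADOPT instead applies momentum to $g_t/\sqrt{v_{t-1}+\epsilon^2}$. At frozen $\theta$ the numerator and denominator are independent, so its mean update is

$$A(X)\,\mathbb E[X].\tag{2}$$

Appendix A discusses existing analyses in more detail.

## 3 Analysis: What the Correlation in Adam Does

Let $V^{(k)}=V-w_kX_k^2$, and define

$$W(x)=\sum_{k\ge0}a_k\,\mathbb E\big[(V^{(k)}+w_kx^2)^{-1/2}\big],\qquad \pi(x)=\frac{W(x)}{W(0)}.$$

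The number $W(x)$ is the expected total weight that Adam gives to a gradient equal to $x$. It is a stationary version of the net update factor of Zhou et al. (2019).

The function $\pi$ takes values in $(0,1]$ and decreases in $|x|$. We read it as the probability of keeping a sample. The *deleted mass* and the *trimmed mean* are

$$d=1-\mathbb E[\pi(X)],\qquad \operatorname{tm}(X)=\frac{\mathbb E[\pi(X)X]}{\mathbb E[\pi(X)]}.$$

The trimmed mean exists even if $\mathbb E|X|=\infty$, because $|x|W(x)\le\sum_ka_kw_k^{-1/2}<\infty$.

### 3.1 Case without Momentum

Although $\pi$ depends on the law of $X$ in a complicated way, the deleted mass does not.

**Theorem 3.1.** Let $\beta_1=\epsilon=0$. For every admissible $X$,

$$h(X)=A(X)\operatorname{tm}(X)\qquad\text{and}\qquad d=1-\sqrt{\beta_2}.$$

*Proof.* Conditioning on $X_0$ gives $h(X)=\mathbb E[W(X)X]$ and $A(X)=\mathbb E[W(X)]$. Since $V^{(0)}$ has the law of $\beta_2V$, we have $W(0)=A(X)/\sqrt{\beta_2}$. ∎

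Compared with (2), the preconditioner is unchanged, and the mean has been replaced by a trimmed mean. The reason is that $v_{t-1}$ and $v_t$ have the same stationary law. Decay multiplies $v^{-1/2}$ by $\beta_2^{-1/2}$ at each step, and on average the new gradient must take that gain back.

### 3.2 Case with Momentum

With momentum, each gradient is divided by many later normalizers. Put

$$\delta_+=\frac{\delta}{1-\delta}=\frac1{\sqrt{\beta_2}}-1,\qquad \delta_-=\frac{(1-\beta_1)(1-\beta_2)}{2(1-\beta_1\beta_2)}.$$

**Theorem 3.2.** For every admissible $X$, we have $h(X)=A(X)\operatorname{tm}(X)$ and

$$(1-\iota)\,\delta_-\le\frac d{1-d}\le\delta_+,\qquad\text{where }\ \iota=\frac{\mathbb E[\epsilon^2V^{-3/2}]}{A(X)}.$$

In particular, $d\le\delta$. If $\epsilon=0$, then $\iota=0$.

For $\epsilon=0$ and $(\beta_1,\beta_2)=(0.9,0.999)$, the deleted mass is between $0.0495\%$ and $0.0501\%$ for every admissible law. For $(0.9,0.95)$, it is between $1.6\%$ and $2.6\%$.

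**Corollary 3.3.** If $X$ is admissible and has finite variance, then

$$(\operatorname{tm}(X)-\mathbb EX)^2\le\delta_+\operatorname{Var}X.$$

Hence, for unbiased gradients, every equilibrium satisfies $\|\nabla f(\theta)\|^2\le\delta_+\,\mathbb E\|\zeta(\theta,\xi)\|^2$.

Appendix B extends the first bound to matrix preconditioners, with the same constant.

### 3.3 Monotonicity

The weights $\pi$ move with the iterate, so several trimmed means could in principle be self-consistent. The next theorem excludes this.

**Theorem 3.4.** Let $\beta_1\le\beta_2$ and let $X$ be admissible. Then $\chi(x)=h(X+x)$ is a continuously differentiable increasing bijection from $\mathbb R$ to $(-1,1)$, and

$$\chi'(x)\ge\frac12\,\mathbb E\left[\frac{S^2}{(S^2+(N+x)^2)^{3/2}}\right]>0.\tag{3}$$

For $\beta_1\le\beta_2$, we can therefore define the **Adam mean** $\operatorname{am}(X)$ as the unique $\mu$ with $h(X-\mu)=0$. It satisfies $\operatorname{am}(X+x)=\operatorname{am}(X)+x$, and $h(X)$ has the sign of $\operatorname{am}(X)$.

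Applying Theorem 3.2 to $X-\operatorname{am}(X)$ shows that the Adam mean is the mean of $X$ after a mass of at most $\delta$ has been deleted. Samples farther from $\operatorname{am}(X)$ are deleted with higher probability.

For rare events, almost all of the deletion can fall on one side.

**Proposition 3.5.** Let $\beta_1\le\beta_2$, $\epsilon>0$, and $Y\sim\mathrm{Bernoulli}(p)$ with $0<p<1/2$. Put $e=(p^2+\epsilon^2)/(1-2p)$. Then $p-\operatorname{am}(Y)\le(1-p)\delta_+$. If $r\in(0,1/2]$ and $p_r:=1-(1-p)\beta_2^{-1/2-r}>0$, then also

$$p-\operatorname{am}(Y)\ge(1-p)\,\delta_-\left(1-\frac{e^r(p+e)^{1-r}}{p_r}\right).\tag{4}$$

Moreover, for fixed $\beta_1$ and $\epsilon>0$,

$$\sup_{0<\operatorname{Var}X<\infty}\frac{(\operatorname{am}(X)-\mathbb EX)^2}{\operatorname{Var}X}=(1+o(1))\,\delta\qquad(\beta_2\to1).\tag{5}$$

## 4 Main Result: Convergence of Unmodified Adam

Define the *Adam gradient* by taking the Adam mean of each coordinate:

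$$\nabla_{\!A}f(\theta)=\big(\operatorname{am}(g_i(\theta,\xi))\big)_{i=1}^D.$$

**Theorem 4.1.** Let Assumptions 2.1–2.4 hold and let $\beta_1\le\beta_2$. If $\nabla_{\!A}f=\nabla F$ for a function $F$ that is bounded below, then $\nabla F$ vanishes along the iterates of Adam. In particular, for additive noise this holds with

$$F(\theta)=f(\theta)+\langle b,\theta\rangle,\qquad b_i=\operatorname{am}(\zeta_i),$$

whenever this $F$ is bounded below.

No hyperparameter has to be matched to the problem, and the gradient of $f$ may be unbounded. For additive noise without atoms, $\epsilon=0$ is allowed for every $\beta_2$. For centered additive noise, Corollary 3.3 gives $\|b\|^2\le\delta_+\mathbb E\|\zeta\|^2$. When $D=1$, a potential $F$ exists for state-dependent noise as well.

With weight decay, no condition on the tilted objective is needed. The tilt becomes the linear part of a regularizer determined by the noise.

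**Theorem 4.2.** Let Assumptions 2.1–2.4 hold with additive noise, and let $\beta_1\le\beta_2$ and $\lambda>0$. Put $\chi_i(x)=h(\zeta_i+x)$ and

$$R(\theta)=-\sum_{i=1}^D\int_0^{\theta_i}\chi_i^{-1}(-\lambda z)\,dz,\qquad\|\theta\|_\infty<1/\lambda.$$

Then $R$ is strictly convex and $\nabla R(0)=b$. The zeros of $\mathbf h(\theta)+\lambda\theta$ are exactly the stationary points of $f+R$. This field vanishes along the iterates of AdamW, and the iterates are bounded.

For finite exponential families, we can identify the limit even when the tilted objective is unbounded below. Let $\mathcal X$ be finite, let $s:\mathcal X\to\mathbb R^D$, and put $\Lambda(\theta)=\log\sum_x\exp\langle\theta,s(x)\rangle$. The stochastic gradient of the negative log-likelihood is $\nabla\Lambda(\theta)-\bar s$, where $\bar s$ is the minibatch average of $s$. The model's moments $\nabla\Lambda(\theta)$ lie in the polytope $\mathcal P=\operatorname{conv}s(\mathcal X)$.

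**Theorem 4.3.** Let $\beta_1\le\beta_2$ and $\epsilon>0$, with i.i.d. minibatches. Let $\mu^*$ minimize the strictly convex function

$$H(\mu)=\sum_i\int_0^{\mu_i}h(z-\bar s_i)\,dz$$

over $\mathcal P$. Then $\nabla\Lambda-\mu^*$ vanishes along the iterates of Adam. Write $\hat\mu=(\operatorname{am}(\bar s_i))_i$.

1. If $\hat\mu\in\mathcal P$, then $\mu^*=\hat\mu$.
2. If $\hat\mu\notin\mathcal P$, the polytope has nonempty interior, and the data have full support, then $f(\theta_t)\to\infty$ almost surely under the diminishing step sizes of Definition 2.5.

For general state-dependent noise, we do not assume a potential. Adam still drives the signal-to-noise ratio, measured in its own metric, down to $\delta_+$.

**Theorem 4.4.** Let Assumptions 2.1 and 2.2 hold and let $\epsilon>0$. Suppose that $g$ is unbiased and $\sup_\theta\mathbb E\|g(\theta,\xi)\|^2\le G^2$. Put $A_i(\theta)=A(g_i(\theta,\xi))$ and $\sigma_i^2(\theta)=\operatorname{Var}g_i(\theta,\xi)$. With $\alpha_t=\alpha/\sqrt T$,

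$$\frac1T\sum_{t=1}^T\sum_{i=1}^D\mathbb E\Big[A_i(\theta_{t-1})\big(\partial_if(\theta_{t-1})^2-\delta_+\sigma_i^2(\theta_{t-1})\big)\Big]\le\mathcal O(1/\sqrt T).$$

If also $\mathbb E[g_i^2]\le\varrho\,(\partial_if)^2$ for all $i$ and $\theta$, with $\varrho\ge1$, and if

$$\beta_2>(1-1/\varrho)^2,\tag{6}$$

then $\frac1T\sum_t\mathbb E\|\nabla f(\theta_{t-1})\|^2=\mathcal O(1/\sqrt T)$.

Condition (6) says that $\delta\varrho<1$. As a condition for the mean update to point downhill, it is asymptotically sharp. Take the two-point laws that attain (5), and shift them so that $\operatorname{am}(X)$ is just below zero. Then $h(X)<0<\mathbb EX$, while $\mathbb E[X^2]/(\mathbb EX)^2=(1+o(1))/\delta$.

## 5 Examples

The numbers in this section come from the proved bounds. They are not simulation results.

**Toy problem:** In (1), we have $g=(K^2+K)Y-K$ with $p=1/K$. Hence

$$\operatorname{am}(g)=1-(K^2+K)(p-\operatorname{am}(Y)),$$

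where $\operatorname{am}(Y)$ is computed with $\epsilon/(K^2+K)$ in place of $\epsilon$. By Proposition 3.5, the mean update has the correct sign whenever $\beta_2>(1-K^{-2})^2$. This threshold is $0.9801$ for $K=10$ and is below $0.99921$ for $K=50$.

Now take $K=50$, $(\beta_1,\beta_2)=(0.9,0.999)$, and $0<\epsilon\le10^{-4}$. Inequality (4) with $r=1/2$ gives

$$p-\operatorname{am}(Y)\ge0.98\times4.955\cdot10^{-4}\times0.846>4.1\cdot10^{-4}.$$

Thus $\operatorname{am}(g)<-0.04$, and the mean update has the wrong sign. This matches both observations of Taniguchi et al. (2024). It also shows that $\beta_2=0.9993$ would restore the correct sign at $K=50$.

**Mean estimation:** Let $g=\theta-X$ for any admissible $X$, and let $\beta_1\le\beta_2$. Theorem 4.1 gives $\theta_t\to\operatorname{am}(X)$ almost surely under diminishing step sizes. This includes one-sided Pareto data with infinite mean.

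**Maximum likelihood for two bits:** Let $\mathcal X=\{0,1\}^2$ and $s(x)=(x_1,x_2,x_1\oplus x_2)$. This is the two-spin Ising model. Let the data be two independent $\mathrm{Bernoulli}(0.01)$ bits, with batch size one. The model is well specified, the loss is strictly convex with a unique minimizer, and the gradients are bounded. In particular, the convergence theorem for ADOPT applies.

Run Adam with $(\beta_1,\beta_2,\epsilon)=(0.9,0.999,10^{-8})$. The three statistics are Bernoulli variables with parameters $0.01$, $0.01$, and $0.0198$. Proposition 3.5 with $r=1/2$ gives

$$\hat\mu_1=\hat\mu_2<0.01-4.3\cdot10^{-4},\qquad\hat\mu_3>0.0198-5\cdot10^{-4}.$$

Therefore $\hat\mu_1+\hat\mu_2<0.01914<0.0193<\hat\mu_3$. Every $\mu\in\mathcal P$ satisfies $\mu_3\le\mu_1+\mu_2$, so $\hat\mu\notin\mathcal P$. Trimming has been subtracted twice on one side of this constraint and once on the other. By Theorem 4.3, the loss tends to infinity almost surely under diminishing step sizes.

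## 6 Conclusion

The correlation that ADOPT removes makes Adam trim each gradient coordinate by a fraction of at most $1-\sqrt{\beta_2}$. For $\beta_1\le\beta_2$, the resulting mean is unique. When these means form the gradient of a lower-bounded function, Adam optimizes that function at the rate at which ADOPT optimizes the original one.

The analysis has limitations. Exact convergence to a trimmed problem requires a potential. This is automatic for additive noise, but we do not establish it for neural networks, where our conclusions are those of Section 3 and Theorem 4.4, under their stated hypotheses. We assume independent samples and Lipschitz sample gradients, and the latter is stronger than the smoothness assumed for ADOPT. We have not optimized the constants in the rates. Monotonicity for $\beta_2<\beta_1<\sqrt{\beta_2}$ is not addressed.

## A Detailed Relationships to Existing Analyses

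**Taniguchi et al. (2024)** bound the squared gradient of RMSprop up to a floor of order $DG^2\sqrt{1-\beta_2}$ for small $\epsilon$. Our bound is about $(1-\beta_2)/2$ times the noise variance, and (5) shows that this constant is sharp. It holds in the Euclidean norm at equilibria and in a weighted norm along the trajectory.

**Zhou et al. (2019)** observe that Adam gives smaller net weights to larger gradients. Theorems 3.1 and 3.2 show that the total loss of weight is controlled by the decay rates, independently of the distribution. The idea is related to the link between sign methods and medians (Chen et al., 2020). The step from deleted mass to bias is standard in robust statistics (Steinhardt et al., 2018).

**Zhang et al. (2022), Défossez et al. (2022), and Wang et al. (2023)** prove convergence to a neighborhood, or exact convergence when $\beta_2$ depends on the problem or on $T$. Wang et al. control the correlation with a nearly telescoping difference of inverse normalizers. Theorem 3.1 can be viewed as an exact stationary form of that cancellation.

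**Dereich and Jentzen (2024) and Dereich et al. (2025a,b)** are the closest works. They use the normalizer $\sqrt v+\epsilon$. The first proves convergence to a zero of the Adam field under a monotonicity condition, and verifies it for quadratic problems with large batches. Dereich et al. (2025a) show, for quadratic losses with two-point data, that Adam reaches the minimizer at every batch size exactly when the data are symmetric. They also bound the error on strongly convex problems with bounded data and bounded iterates. Theorem 3.4 needs no symmetry, boundedness, or large batch, and Theorem 4.1 is global and nonconvex. Lemma D.5 is an averaging estimate of the kind used in these works and in Benveniste et al. (1990).

**Xie and Li (2024)** relate deterministic AdamW to an $\ell_\infty$ constraint, and **Chen et al. (2024)** use a conjugate regularizer to analyze Lion. Theorem 4.2 uses a regularizer of that form, whose convexity comes from Theorem 3.4. Theorem 4.3 parallels the convergence of gradients under gradient descent on unbounded convex functions (**Hirai and Sakabe, 2024**).

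**Kar (2026)** shows that adaptive optimizers underestimate rare tokens, and **Kim (2026)** derives a slowdown of Adam from two-point noise. Proposition 3.5 concerns the same kind of noise. Its role here is to show that the general trimming bound is attained.

## B Matrix Preconditioners

Let $P$ be a measurable map from positive semidefinite to positive definite matrices. Suppose that it reverses the Loewner order and that $P(\beta_2V)\preceq\beta_2^{-1/2}P(V)$.

These conditions hold for diagonal Adam with either placement of $\epsilon>0$, and for $(V+\epsilon^2I)^{-1/2}$. They also hold for the moving-average form of Shampoo (Gupta et al., 2018), namely $(V_1+\epsilon^2I)^{-1/4}\otimes(V_2+\epsilon^2I)^{-1/4}$, where $V_1,V_2$ are the partial traces of $V$.

**Proposition B.1.** Let $X,X_0,X_1,\dots$ be i.i.d. vectors with mean $\mu$ and finite variance. Put $V=\sum_kw_kX_kX_k^\top$, $A=\mathbb E[P(V)]$, $h=\mathbb E[P(V)\sum_ka_kX_k]$, and $\|x\|_A^2=x^\top Ax$. Then

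$$\|A^{-1}h-\mu\|_A^2\le\delta_+\,\mathbb E\|X-\mu\|_A^2.$$

*Proof.* Let $V^{(k)}=V-w_kX_kX_k^\top$ and $W(x)=\sum_ka_k\mathbb E[P(V^{(k)}+w_kxx^\top)]$. Then $h=\mathbb E[W(X)X]$ and $A=\mathbb E[W(X)]$.

The relabeling in Lemma D.2 shows that $V^{(k)}$ has the law of a matrix that is $\succeq\beta_2V$. Hence $\Omega=A^{-1/2}W(X)A^{-1/2}$ satisfies $0\preceq\Omega\preceq\beta_2^{-1/2}I$ and $\mathbb E\Omega=I$. It follows that $\mathbb E(\Omega-I)^2\preceq\delta_+I$. Finally,

$$A^{1/2}(A^{-1}h-\mu)=\mathbb E[(\Omega-I)A^{1/2}(X-\mu)].$$

Pair this identity with a unit vector and apply the Cauchy–Schwarz inequality. ∎

## C Proofs

**Proof of Theorem 3.2.** The variables $X_k$ and $V^{(k)}$ are independent, and $|X_k|V^{-1/2}\le w_k^{-1/2}$. Conditioning on $X_k$ and summing with weights $a_k$ gives $h=\mathbb E[W(X)X]$ and $A=\mathbb E[W(X)]$. Thus $h=A\operatorname{tm}(X)$ and $d/(1-d)=W(0)/A-1$.

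Put $Q_k=\sum_{j\ge k}w_jX_j^2$. By Lemma D.2,

$$W(0)=\sum_ka_k\,\mathbb E\big[(V-(1-\beta_2)Q_k)^{-1/2}\big]\le\beta_2^{-1/2}A.$$

This is the upper bound. Convexity of $z\mapsto z^{-1/2}$ gives

$$W(0)-A\ge\frac{1-\beta_2}2\sum_ka_k\,\mathbb E[Q_kV^{-3/2}].$$

By Lemma D.3,

$$\mathbb E[Q_kV^{-3/2}]=\beta_2^k\sum_jw_j\,\mathbb E[X_{j+k}^2V^{-3/2}]\ge\beta_2^k\,\mathbb E[Q_0V^{-3/2}]=\beta_2^k(1-\iota)A.$$

The lower bound follows from $\sum_ka_k\beta_2^k=(1-\beta_1)/(1-\beta_1\beta_2)$. ∎

**Proof of Corollary 3.3.** The density $\omega=\pi(X)/(1-d)$ has mean one and lies in $[0,1+\delta_+]$. So $\mathbb E(\omega-1)^2\le\delta_+$. Apply the Cauchy–Schwarz inequality to $\operatorname{tm}(X)-\mathbb EX=\mathbb E[(\omega-1)(X-\mathbb EX)]$. At an equilibrium, $\operatorname{tm}(g_i)=0$ for every $i$, and we sum over $i$. ∎

**Proof of Theorem 3.4.** We have

$$\chi(x)=\mathbb E\left[\frac{M+x}{\sqrt{S^2+(N+x)^2}}\right].\tag{7}$$

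The integrand is bounded by $U$ and tends to $\pm1$ as $x\to\pm\infty$. Its derivative is continuous in $x$ and bounded by the integrable variable $(1+U)/S$. Hence $\chi$ is continuously differentiable, with limits $\pm1$.

Shifts of $X$ are admissible, so it suffices to prove (3) at $x=0$. There,

$$\chi'(0)=\mathbb E[(V-MN)V^{-3/2}]\ge A-\tfrac12\mathbb E[M^2V^{-3/2}]-\tfrac12\mathbb E[N^2V^{-3/2}].$$

Let $c_k=\mathbb E[X_k^2V^{-3/2}]\le A/w_k$. This sequence is nondecreasing by Lemma D.3. Jensen's inequality, summation by parts, and $\beta_1\le\beta_2$ give

$$\mathbb E[M^2V^{-3/2}]\le\sum_ka_kc_k=c_0+\sum_{k\ge1}\beta_1^k(c_k-c_{k-1})\le\sum_kw_kc_k\le A.$$

Therefore $\chi'(0)\ge\frac12\mathbb E[(V-N^2)V^{-3/2}]$, which is (3). It is positive because $S>0$ almost surely. ∎

**Proof of Proposition 3.5.** Let $q=\operatorname{am}(Y)$. Clearly $h(Y)>0$. With $W$ formed from $Y-p$, we have $h(Y-p)=p(1-p)(W(1-p)-W(p))\le0$. Thus $0<q\le p$.

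Put $e_q=(q^2+\epsilon^2)/(1-2q)\le e$ and $\hat V=e_q+\sum_kw_kY_k$. Since $(Y-q)^2=(1-2q)Y+q^2$, the equation $h(Y-q)=0$ becomes

$$q=\frac{\mathbb E[\hat V^{-1/2}\sum_ka_kY_k]}{\mathbb E[\hat V^{-1/2}]}.$$

By Theorem 3.2, this is the trimmed mean of $Y$ when $\epsilon^2$ is replaced by $e_q$. As $\pi(0)=1$, all of the deleted mass $d$ comes from $\{Y=1\}$. Hence $q=(p-d)/(1-d)$, that is,

$$p-q=(1-p)\frac d{1-d}.$$

The upper bound follows. For (4), it remains to bound $\iota$.

Let $s=1/2+r\le1$. By Lemma D.2,

$$\mathbb E[(1-Y_k)\hat V^{-s}]=(1-p)\,\mathbb E[(\hat V^{(k)})^{-s}]\le(1-p)\beta_2^{-s}\,\mathbb E[\hat V^{-s}].$$

So $p_r\mathbb E[\hat V^{-s}]\le\mathbb E[Y_k\hat V^{-s}]$. Summing with weights $w_k$ and using Jensen's inequality gives

$$p_r\,\mathbb E[\hat V^{-s}]\le\mathbb E[\hat V^{1-s}]\le(p+e)^{1-s}.$$

Also $e_q\hat V^{-3/2}\le e^r\hat V^{-s}$, because $e_q\le\hat V$. Jensen's inequality gives $\mathbb E[\hat V^{-1/2}]\ge(p+e)^{-1/2}$. Together these yield $\iota\le e^r(p+e)^{1-r}/p_r$, which proves (4).

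The upper bound in (5) is Corollary 3.3 applied to $X-\operatorname{am}(X)$. For the lower bound, fix $r\in(0,1/2]$ and take $p=(1+4r)\delta$ and $X=(\epsilon/p)Y$. By scaling, we may study $Y$ with $\epsilon$ replaced by $p$. As $\beta_2\to1$, we have $e=\mathcal O(\delta^2)$, $p_r\sim2r\delta$, and $\delta_\pm\sim\delta$. Hence $p-q\sim\delta$, and the ratio in (5) is asymptotic to $\delta/(1+4r)$. Let $r\to0$. ∎

**Proof of Theorem 4.1.** Fix $i$. Put $\chi_\theta(x)=h(\zeta_i(\theta,\xi)+x)$ and $b(\theta)=\operatorname{am}(\zeta_i(\theta,\xi))$. Then

$$\chi_\theta(-b(\theta))=0,\qquad\partial_iF=\partial_if+b,\qquad h_i(\theta)=\chi_\theta\big(-b(\theta)+\partial_iF(\theta)\big).$$

We claim that $b$ is Lipschitz, and that there are $B,\kappa>0$ with $|b(\theta)|\le B$ and $\chi_\theta'\ge\kappa$ on $[-B-1,B+1]$ for all $\theta$. For additive noise, $\chi_\theta$ does not depend on $\theta$, and the claim follows from Theorem 3.4.

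Otherwise $\epsilon>0$. Form $M,N,V,S$ from $\zeta_i(\theta,\xi)$. Assumption 2.3 and subadditivity of $z\mapsto z^{\nu/2}$ bound $\mathbb E[V^{\nu/2}]$ uniformly in $\theta$. The laws of $(M,N,S)$ are therefore uniformly tight. The limits $\pm1$ in (7) are then uniform in $\theta$, which gives $B$. Inequality (3), tightness, and $S\ge\epsilon$ give $\kappa$.

The noise is $2L$-Lipschitz in $\theta$, so Lemma D.4 gives $|\chi_\theta(x)-\chi_{\theta'}(x)|\le4UL\|\theta-\theta'\|/\epsilon$. Together with the slope bound, this shows that $b$ is Lipschitz. The claim is proved.

It follows that $\nabla F$ is Lipschitz. Since $\chi_\theta$ is increasing on all of $\mathbb R$,

$$h_i\,\partial_iF\ge\kappa\min\{|\partial_iF|^2,|\partial_iF|\}\ge\frac{\kappa\,|\partial_iF|^2}{1+\|\nabla F\|}.$$

Sum over $i$, using the smallest $\kappa$, and apply Lemma D.6(b). ∎

**Proof of Theorem 4.2.** By Theorem 3.4, $\partial_iR=-\chi_i^{-1}(-\lambda\theta_i)$ is strictly increasing in $\theta_i$ and equals $b_i$ at zero. Also $h_i=\chi_i(\partial_if)\in(-1,1)$. Hence $h_i+\lambda\theta_i=0$ exactly when $|\theta_i|<1/\lambda$ and $\partial_i(f+R)=0$.

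Since $|u_{t,i}|\le U$ and $\lambda\alpha_t\le1$, the iterates stay in the cube of radius $\max\{\|\theta_0\|_\infty,U/\lambda\}$. Let $G$ bound $\|\nabla f\|_\infty$ on this cube. Let $\bar\chi_i$ equal $\chi_i$ on $[-G,G]$ and continue with slope one outside. Its slopes lie in $[\kappa,1/\kappa]$ for some $\kappa>0$.

Define $\bar R$ on $\mathbb R^D$ by using $\bar\chi_i$ in place of $\chi_i$. It is strongly convex with Lipschitz gradient, so $F=f+\bar R$ is bounded below with Lipschitz gradient. On the cube, put $x=\partial_if$ and $z=\bar\chi_i^{-1}(-\lambda\theta_i)$. Then

$$\partial_iF=x-z,\qquad h_i+\lambda\theta_i=\bar\chi_i(x)-\bar\chi_i(z).$$

Therefore $\langle\nabla F,\mathbf h+\lambda\theta\rangle\ge\kappa\|\nabla F\|^2$ and $\|\mathbf h+\lambda\theta\|\le\|\nabla F\|/\kappa$. Apply Lemma D.6(b). ∎

**Proof of Theorem 4.3.** Assumptions 2.1–2.4 hold, since $s$ is bounded and the noise is additive. Write $\mu=\nabla\Lambda(\theta)$, so that $\mathbf h(\theta)=\nabla H(\mu)$. By Theorem 3.4, $H$ is $\kappa$-strongly convex on the compact set $\mathcal P$ for some $\kappa>0$.

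Let $F=\Lambda-\langle\mu^*,\cdot\rangle$. It has Lipschitz gradient, and $F\ge0$ because $\mu^*\in\mathcal P$. Optimality of $\mu^*$ gives $\langle\mu-\mu^*,\nabla H(\mu^*)\rangle\ge0$. Hence

$$\langle\nabla F,\mathbf h\rangle\ge\langle\mu-\mu^*,\nabla H(\mu)-\nabla H(\mu^*)\rangle\ge\kappa\|\nabla F\|^2,$$

and Lemma D.6(b) applies.

Since $h(-X)=-h(X)$, the only zero of $\nabla H$ is $\hat\mu$. This proves statement 1. In the case of statement 2, $\mu^*$ must lie on the boundary of $\mathcal P$. Choose a nonconstant affine function $\ell$ with $\ell\ge0$ on $\mathcal P$ and $\ell(\mu^*)=0$. Some $x_0\in\mathcal X$ has $\ell(s(x_0))>0$. Its model probability is at most $\ell(\nabla\Lambda(\theta_t))/\ell(s(x_0))$, which tends to zero almost surely. Its data probability is positive, so the loss diverges. ∎

**Proof of Theorem 4.4.** The hypotheses imply Assumption 2.3 and $\|\nabla f\|\le G$. Theorem 3.2, Corollary 3.3, and the inequality $2xy\ge x^2-(x-y)^2$ give

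$$2h_i\,\partial_if\ge A_i\big((\partial_if)^2-\delta_+\sigma_i^2\big).$$

Lemma D.6(a) with $F=f$ proves the first claim. Under the growth condition, $\sigma_i^2\le(\varrho-1)(\partial_if)^2$. The expression in parentheses is then at least $\frac{1-\delta\varrho}{1-\delta}(\partial_if)^2$. Finally, $A_i\ge(G^2+\epsilon^2)^{-1/2}$ by Jensen's inequality. ∎

## D Lemmas

**Lemma D.1.** If $X$ is admissible, then $\mathbb E[S^{-s_0}]<\infty$ for some $s_0>2$.

*Proof.* Since $S\ge\epsilon$, only the case $\epsilon=0$ needs proof. As $\tau\downarrow0$, the quantity $\sup_x\mathbb P(|X-x|\le\tau)$ decreases to the largest mass of an atom. Choose $\tau>0$ for which it is at most some $\omega<\beta_2$.

Let $J$ be the first $j\ge1$ with $|X_j-X_0|>\tau$. Then $\mathbb P(J\ge j)\le\omega^{j-1}$, and

$$S^2=\sum_kw_k(X_k-N)^2\ge w_J\tau^2/2.$$

So $\mathbb E[S^{-s_0}]$ is at most a constant times $\sum_j(\omega\beta_2^{-s_0/2})^j$. This is finite for $s_0$ close to $2$. ∎

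**Lemma D.2.** $V^{(k)}$ has the law of $V-(1-\beta_2)\sum_{j\ge k}w_jX_j^2$, and the latter variable is at least $\beta_2V$.

*Proof.* In $V^{(k)}$, relabel $X_{j+1}$ as $X_j$ for all $j\ge k$, and use $w_{j+1}=\beta_2w_j$. The bound holds because the sum is at most $V$. ∎

**Lemma D.3.** $\mathbb E[X_k^2V^{-3/2}]$ is nondecreasing in $k$.

*Proof.* Let $V'$ be $V$ with $X_k$ and $X_{k+1}$ exchanged. Then $V'-V=(w_k-w_{k+1})(X_{k+1}^2-X_k^2)$ has the sign of $X_{k+1}^2-X_k^2$. Hence

$$X_{k+1}^2V^{-3/2}+X_k^2V'^{-3/2}\ge X_k^2V^{-3/2}+X_{k+1}^2V'^{-3/2}.$$

By exchangeability, the two sides have expectations $2\mathbb E[X_{k+1}^2V^{-3/2}]$ and $2\mathbb E[X_k^2V^{-3/2}]$. ∎

For the next two lemmas, encode a gradient history $(x_k)_{k\ge0}$ as $y=(\epsilon,\sqrt{w_0}x_0,\sqrt{w_1}x_1,\dots)\in\ell^2$. Adam's update is

$$\varphi(y)=\frac{\langle c,y\rangle}{\|y\|},\qquad c=\Big(0,\frac{a_0}{\sqrt{w_0}},\frac{a_1}{\sqrt{w_1}},\dots\Big),$$

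with $\varphi(0)=0$. Note that $\|c\|=U$.

**Lemma D.4.** For $y\ne0$ and any $y'$,

$$|\varphi(y)-\varphi(y')|\le2U\min\Big\{1,\frac{\|y-y'\|}{\|y\|}\Big\},\qquad\|\nabla\varphi(y)\|\le\frac U{\|y\|}.$$

If $\|y\|,\|y'\|\ge z>0$ and $0<r\le1$, then $\|\nabla\varphi(y)-\nabla\varphi(y')\|\le5U\|y-y'\|^rz^{-1-r}$.

*Proof.* Write $\hat y=y/\|y\|$. The first two bounds follow from $\|\hat y-\hat y'\|\le2\|y-y'\|/\|y\|$ and $\nabla\varphi(y)=(c-\langle c,\hat y\rangle\hat y)/\|y\|$. The case $y'=0$ is immediate. The same formulas give

$$\|\nabla\varphi(y)-\nabla\varphi(y')\|\le U\left|\frac1{\|y\|}-\frac1{\|y'\|}\right|+\frac{2U\|\hat y-\hat y'\|}{\|y'\|}\le\frac{5U\|y-y'\|}{z^2}.$$

The left side is also at most $2U/z$. Now use $\min\{1,x\}\le x^r$. ∎

In the last two lemmas, Assumptions 2.1–2.4 hold, $\lambda\ge0$, and the step sizes follow either schedule of Definition 2.5. Constants $C$ do not depend on $t$, $k$, or $T$.

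**Lemma D.5.** For every Lipschitz $\psi:\mathbb R^D\to\mathbb R$, there are $C$ and $\rho\in(0,1)$ such that, for all $i$ and $t$,

$$\big|\mathbb E[\psi(\theta_{t-1})(u_{t,i}-h_i(\theta_{t-1}))]\big|\le C(\alpha_t+\rho^t)\big(1+\|\psi(\theta_{t-1})\|_{L^2}\big).$$

*Proof.* Extend $(\xi_j)$ to an i.i.d. sequence indexed by $\mathbb Z$, let $(\xi'_j)$ be an independent copy, and put $\theta_j=\theta_0$ for $j<0$.

The vectors $u_j$ are uniformly bounded. So are the vectors $\lambda\theta_j$, because $\lambda\alpha_j\le1$. Moreover, $\alpha_j\le(k+1)\alpha_t$ when $\max\{1,t-k\}\le j\le t$. Hence, deterministically,

$$\|\theta_{t-1}-\theta_{t-k-1}\|\le\eta_k:=C(k+1)^2\alpha_t.\tag{8}$$

*Hybrid histories.* For $k\in\{0,1,\dots,\infty\}$, let $y^k(\theta)$ encode the history whose entry of age $j$ is $g_i(\theta,\xi_{t-j})$ for $j<k$ and $g_i(\theta,\xi'_{t-j})$ for $j\ge k$. Almost surely, each $y^k$ is an $L$-Lipschitz map into $\ell^2$. Put $\Phi^k=\varphi\circ y^k$. Then $\mathbb E[\Phi^k(\theta)]=h_i(\theta)$ for each fixed $\theta$.

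There are variables $S_k$ with a common law such that $\|y^k(\theta)\|\ge S_k$ for all $\theta$, and $\mathbb E[S_k^{-s_0}]<\infty$ for some $s_0>2$. If $\epsilon>0$, take $S_k=\epsilon$. Otherwise take the shift-invariant quantity $S$ of the additive noise in that history, and use Lemma D.1.

Fix $r\in(0,1]$ with $2r/\nu+2(1+r)/s_0\le1$. By Hölder's inequality, if $Z\ge0$ and $\mathbb E[Z^\nu]\le C$, then

$$\|Z^rS_k^{-r}\|_{L^2}+\|Z^rS_k^{-1-r}\|_{L^2}+\|S_k^{-1}\|_{L^2}\le C.\tag{9}$$

No independence is needed here. Put $\rho=\beta_2^{r/2}$.

*Freezing the parameter.* The actual history has entry $g_i(\theta_{t-j-1},\xi_{t-j})$ at age $j<t$, and zero at larger ages. By (8), its encoding is within $C\alpha_t+\beta_2^{t/2}Z_0$ of $y^\infty(\theta_{t-1})$, where $Z_0^2=\sum_{j\ge0}w_jg_i(\theta_0,\xi_{-j})^2$. Subadditivity gives $\mathbb E[Z_0^\nu]<\infty$. Lemma D.4, the inequality $\min\{1,x+y\}\le x+y^r$, and (9) yield

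$$\|u_{t,i}-\Phi^\infty(\theta_{t-1})\|_{L^2}\le C(\alpha_t+\rho^t).\tag{10}$$

*Replacing one sample at a time.* Put $\Delta_k=\Phi^{k+1}-\Phi^k$. The function $\Phi^0$ is independent of $\theta_{t-1}$, and $\Phi^k(\theta_{t-1})\to\Phi^\infty(\theta_{t-1})$ almost surely. By bounded convergence,

$$\mathbb E\big[\psi(\theta_{t-1})(\Phi^\infty-h_i)(\theta_{t-1})\big]=\sum_{k\ge0}\mathbb E[\psi(\theta_{t-1})\Delta_k(\theta_{t-1})].\tag{11}$$

Fix $k$ and let $\vartheta=\theta_{t-k-1}$. The function $\Delta_k$ is independent of $\vartheta$ and has mean zero at every fixed point. So $\mathbb E[\psi(\vartheta)\Delta_k(\vartheta)]=0$. The $k$-th term of (11) is therefore bounded in absolute value by

$$C\eta_k\|\Delta_k(\vartheta)\|_{L^2}+\|\psi(\theta_{t-1})\|_{L^2}\,\|\Delta_k(\theta_{t-1})-\Delta_k(\vartheta)\|_{L^2}.\tag{12}$$

Let $Z=|g_i(\vartheta,\xi_{t-k})-g_i(\vartheta,\xi'_{t-k})|$. Both samples are independent of $\vartheta$, so $\mathbb E[Z^\nu]\le C$ by Assumption 2.3. The histories $y^k$ and $y^{k+1}$ differ only at age $k$. Lemma D.4 and (9) give $\|\Delta_k(\vartheta)\|_{L^2}\le C\rho^k$.

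On the segment from $\vartheta$ to $\theta_{t-1}$, the map $y^{k+1}-y^k$ has norm at most $\sqrt{w_k}(Z+2L\eta_k)$ and Lipschitz constant at most $2L\sqrt{w_k}$. Lipschitz curves in $\ell^2$ are differentiable almost everywhere, so we may integrate the derivative of $\Delta_k$ along the segment. With $z=\min\{S_k,S_{k+1}\}$, Lemma D.4 gives

$$|\Delta_k(\theta_{t-1})-\Delta_k(\vartheta)|\le UL\eta_k\Big(5w_k^{r/2}(Z+2L\eta_k)^rz^{-1-r}+2\sqrt{w_k}\,z^{-1}\Big).$$

By (8), (9), and $\alpha_t\le\alpha$, the $L^2$ norm of the right side is at most $C(k+1)^4\rho^k\alpha_t$. Summing (12) over $k$ and combining with (10) proves the lemma. ∎

**Lemma D.6.** Let $F$ be bounded below with Lipschitz gradient, and put $\Gamma(\theta)=\langle\nabla F(\theta),\mathbf h(\theta)+\lambda\theta\rangle$.

(a) If $\nabla F$ is bounded, or if $\Gamma\ge0$ at every iterate, then

$$\sum_{t=1}^T\alpha_t\,\mathbb E[\Gamma(\theta_{t-1})]\le C,\qquad\max_{t\le T}\mathbb E\|\nabla F(\theta_t)\|^2\le C.$$

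(b) If $\Gamma\ge\kappa\|\nabla F\|^2/(1+\|\nabla F\|)$ at every iterate for some $\kappa>0$, then $\nabla F$ vanishes along the iterates.

*Proof.* (a) Let $E_t=\mathbb E[F(\theta_t)]-\inf F$. This is finite because the steps are bounded. Smoothness and Lemma D.5 with $\psi=\partial_iF$ give

$$E_t\le E_{t-1}-\alpha_t\,\mathbb E[\Gamma(\theta_{t-1})]+C\alpha_t(\alpha_t+\rho^t)\big(1+\|\nabla F(\theta_{t-1})\|_{L^2}\big).\tag{13}$$

Both schedules satisfy $\sum_{t\le T}\alpha_t(\alpha_t+\rho^t)\le C$. If $\nabla F$ is bounded, summing (13) proves the claim.

If $\Gamma\ge0$, use $\|\nabla F\|^2\le C(F-\inf F)$, which holds for lower-bounded functions with Lipschitz gradient. Summing (13) shows that $\bar E=\max_{t\le T}E_t$ satisfies $\bar E\le E_0+C(1+\sqrt{\bar E})$. Thus $\bar E\le C$, which bounds $\mathbb E\|\nabla F(\theta_t)\|^2$. Summing (13) once more gives the first bound.

(b) Put $x_t=\|\nabla F(\theta_t)\|$. For constant steps, (a) gives a $t<T$ with $\mathbb E[x_t^2/(1+x_t)]\le C/\sqrt T$. Hölder's inequality and (a) then give

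$$\mathbb E[x_t^{4/3}]^{3/2}\le\mathbb E\Big[\frac{x_t^2}{1+x_t}\Big]\,\mathbb E[(1+x_t)^2]^{1/2}\le\frac C{\sqrt T}.$$

For diminishing steps, (a) shows that $\sum_t\alpha_tx_{t-1}^2/(1+x_{t-1})<\infty$ almost surely. We also have $|x_t-x_{t-1}|\le C\alpha_t$ and $\sum_t\alpha_t=\infty$.

Suppose that $x_t\ge2\eta>0$ for infinitely many $t$. Each such time is followed by a stretch of total step size at least $\eta/C$ on which $x\ge\eta$. The tails of the series would then not tend to zero, a contradiction. Hence $x_t\to0$ almost surely. ∎
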